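# An information bound for covariate-adaptive randomization and the limits of minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a clinical trial has too many strata for stratified randomization, treatment is often assigned by minimization, which works from marginal totals. Johnson, Gekhtman and Kuznetsova observed in simulations that the within-stratum imbalances then follow a simple pattern. The main effects are balanced, while the interactions keep almost the variance they have under complete randomization, whatever the bias or the imbalance measure. In this paper we show that, in large designs, no procedure based on marginal totals can substantially improve on this pattern. The reason is a general inequality. For every sequential 1:1 allocation procedure, every distribution of the strata and every sample size, the total reduction in the variances of the normalized within-stratum imbalances is at most $24(h+4)$, where $h$ is the number of bits the procedure retains about earlier subjects. The bound is sharp up to the constants. A second inequality bounds individual eigenvalues of the covariance matrix. Neither requires the procedure to be stable or to have a limiting distribution. For minimization with equally prevalent strata we add upper bounds, which agree with the lower bounds as the numbers of levels grow, and derive the consequences for the log-rank and score tests.

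Keywords: minimization, covariate-adaptive randomization, within-stratum imbalance, entropy, log-rank test

## 1. Introduction

The two common ways of balancing a trial on prognostic factors keep very different amounts of information. Stratified randomization keeps a separate account for every combination of factor levels. The minimization of Taves [1] and of Pocock and Simon [2] keeps one account for each level of each factor. With ten three-level factors, that is 59,049 accounts against 30. Marginal totals can be used in a great many ways, and it is natural to ask whether a well chosen imbalance measure, set of weights or allocation probability would also improve the balance within strata.

The answer matters for the analysis. Building on Ye and Shao [3], Johnson, Gekhtman and Kuznetsova [4] showed that the log-rank and score tests depend on the allocation procedure through one matrix, the asymptotic covariance $Cov$ of the normalized within-stratum imbalances. The tests are valid or conservative if its maximum eigenvalue is at most 1, which is the main requirement of their condition 4. For minimization with equally prevalent strata, they derived the correlation matrix for two factors and found a formula for more factors empirically. That formula makes $Cov$ proportional to $I-\Pi$, where $\Pi$ is the projection on the additive functions of the factors. In their simulations the proportionality constant was close to 1, and the correlations depended neither on the bias nor on the imbalance measure. They asked what requirement singles out this matrix, and called for a theoretical derivation of the variance.

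Later work has dealt with particular procedures. Zhao et al. [5] showed how to estimate $Cov$ and found numerically that its maximum eigenvalue can exceed 1. Kuznetsova et al. [6] gave an explicit form for independent factors, obtained from an urn model and compared with simulations. Zhang [7] and Tao and Zhang [8] constructed marginal procedures whose asymptotic covariance is exactly $I-\Pi$. The lower bounds we know of for minimization itself are qualitative. Hu and Zhang [9] proved that the within-stratum variances are positive, and Zhai and Hu [10] proved nondegeneracy in the directions that leave the margins unchanged. These results leave open whether some other marginal procedure could be far better than $I-\Pi$.

In this paper we prove a lower bound for all sequential procedures at once: the total variance that a procedure removes is limited by the information it retains. If the factors have $L$ levels in total, every marginal procedure removes the equivalent of at most $O(L)$ strata, up to a logarithmic factor. For symmetric procedures on factors with a common number $n\ge3$ of equally prevalent levels, the variance of *every* interaction contrast is at least $1-O(\sqrt{\log L/L})$ times its value under complete randomization. For arbitrary prevalence, condition 4 together with marginal balance forces $Cov$ to be close to $I-\Pi$ outside a small number of directions. This gives an asymptotic answer to the question raised in [4].

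The closest earlier idea comes from load balancing. Alon, Gurel-Gurevich and Lubetzky [11] and Benjamini and Makarychev [12] showed that an algorithm with little memory cannot avoid collisions and high loads when placing balls in bins. Here we need the leading term of a variance, and we need it uniformly in the sample size, so a procedure may take arbitrarily long to correct an imbalance. Cytrynbaum [13] gives limits on balance that arise when the sample is sparse in the covariate space. Our bounds persist when every stratum is large.

We consider only 1:1 allocation to two arms. Section 2 gives the notations and the information bound. Section 3 applies it to marginal procedures and to minimization, and Section 4 treats the tests. A discussion follows, and the proofs are in the appendices.

## 2. Notations and methods

### 2.1. Notations

There are $M\ge2$ factors, and factor $k$ has $n_k\ge2$ levels. Thus there are $M_s=\prod_k n_k$ strata and $L=\sum_k n_k$ levels. The strata $Z_1,\dots,Z_N$ of the subjects are independent, with $P(Z_t=z)=w_z>0$. The factors may be dependent. Let $w_{\min}=\min_z w_z$.

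Let $T_t=\pm1$ be the assignment of subject $t$. Denote by $D_m(z)=\sum_{t\le m}T_t1\{Z_t=z\}$ the imbalance in stratum $z$ after $m$ allocations, and by $D_m(k;l)$ the marginal imbalance at level $l$ of factor $k$. Let $C_N$ be the covariance matrix of the normalized imbalances
$$d_N(z)=D_N(z)/\sqrt{Nw_z},$$
and let $Cov=\lim C_N$ when the limit exists. Normalizing by the observed stratum sizes, as in [4], gives the same limiting distribution. Complete randomization has $C_N=I$.

We identify a function $f$ on the strata with the vector $(\sqrt{w_z}f(z))$. Let $\Pi$ be the orthogonal projection on the additive functions $\sum_k f_k(z_k)$. Its rank is $L-M+1$. Under equal prevalence, $I-\Pi$ gives two different strata the correlation
$$\frac{M-1-\sum_{k:\,z_k=z'_k}n_k}{M_s-L+M-1},\tag{1}$$
which is the empirical formula (35) of [4].

A *sequential procedure* keeps a discrete record $S_t$, with $S_0$ constant, and computes
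$$(T_t,S_t)=\Psi_t(S_{t-1},Z_t,U).$$
Here $U$ contains all the random numbers of the trial and is independent of the subjects. The functions $\Psi_t$ are arbitrary and may depend on $N$ and on the prevalences. Every procedure that assigns subjects as they arrive has this form, since the record may be the whole history.

For an integer $\tau\ge1$, define the *retained information*
$$h(\tau)=\frac1N\sum_{m=1}^{N-1}H(S_m\mid U,Z_1,\dots,Z_{m-\tau}),\tag{2}$$
where $H$ is the Shannon entropy in bits. For $m\le\tau$ the conditioning is on $U$ alone. This is the average information that the record holds about the last $\tau$ subjects. If the record takes at most $2^b$ values, then $h(\tau)\le b$ for all $\tau$.

A procedure is *marginal* if its record can be taken to be the $2L$ numbers of subjects in each arm at each level. Examples are minimization with any imbalance measure, weights and bias [1, 2], Wei's marginal urn design [14], and the procedure of Tao and Zhang [8]. During $\tau$ allocations each count increases by at most $\tau$, so every marginal procedure satisfies
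$$h(\tau)\le 2L\log_2(\tau+1).\tag{3}$$

For the Pocock and Simon procedure with bias $p>1/2$, put $\theta=2p-1$. When the imbalance measure is the sum of squared marginal imbalances, the rule is
$$E(T_t\mid\text{past},Z_t=z)=-\theta\,\mathrm{sign}\sum_kD_{t-1}(k;z_k).\tag{4}$$
For the sum of absolute imbalances, each $D_{t-1}(k;z_k)$ in (4) is replaced by its sign. Under (4) with $p<1$, the marginal imbalances have bounded moments [9, Theorem 3.1], while $C_N\to Cov$ and $d_N\to N(0,Cov)$ in distribution [5, Proposition 2.1].

### 2.2. Methods

Let $V$ be a space of functions on the strata, of dimension $r\ge1$. Choose a basis $F=(f_1,\dots,f_r)'$ with $\sum_z w_zF(z)F(z)'=I_r$. We measure the balance achieved on $V$ by
$$\Delta_N(V)=\sum_{i=1}^r\Big\{1-\frac1N\mathrm{Var}\sum_{t=1}^NT_tf_i(Z_t)\Big\}.$$
This is the trace of $I-C_N$ on $V$. It is 0 under complete randomization and tends to $r$ if all the variances stay bounded. It can be read as the effective number of contrasts in $V$ that the procedure balances. Put
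$$\kappa=\max_z\sum_{z'}w_{z'}|\langle F(z),F(z')\rangle|,\qquad \rho=\max_z|F(z)|^2 .$$
Neither depends on the basis. Clearly $\rho\ge r$. Also $\kappa\ge1$, because $\kappa$ is the operator norm of the projection on $V$ with respect to the supremum norm.

**Theorem 1.** *For every sequential procedure, every distribution of the strata, every $N$ and every $V$:*

*(a) $\Delta_N(V)\le24\,\kappa\,\{h(\tau)+4\}$ whenever $\tau\ge4r/w_{\min}$;*

*(b) $\Delta_N(V)\le3+20\sqrt{\rho\,h(\tau)}$ whenever $\tau\ge\rho$.*

When $V$ consists of all functions, the normalized stratum indicators form a basis and $\kappa=1$. Thus a procedure with $b$ bits of memory satisfies
$$\sum_z\{1-\mathrm{Var}\,d_N(z)\}\le24(b+4),\tag{5}$$
whatever the number of strata, their prevalence and the sample size.

The proof is in Appendix 1. Its idea is that corrections can be made only at a bounded rate, so the record must carry a trace of a subject for a time proportional to the correction that this subject triggers. An entropy inequality limits the number of traces carried at once. A queueing inequality shows that the procedure cannot escape this limit by disguising the traces as noise, because the noise adds more variance than it saves.

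The following examples show how far the bounds could be improved.

*Example 1.* Alternate the treatments within each of $b$ chosen strata and use complete randomization elsewhere. This takes $b$ bits, and the left side of (5) tends to $b$. Hence (5) is sharp up to the constants, and the factor 24 cannot be replaced by a number below 1.

*Example 2.* Take $M$ binary factors coded 0 and 1, equal prevalence and even $N$. Let $\mathcal H(z,z')=(-1)^{z\cdot z'}$. Assign each odd-numbered subject by a fair coin and set $T_{2i}=-T_{2i-1}\mathcal H(Z_{2i-1},Z_{2i})$. Then $h(\tau)\le M/2$ and $C_N=I-\mathcal H/M_s$. Half of the eigenvalues of $\mathcal H$ equal $\sqrt{M_s}$. On their eigenspace $V$ we have $\rho\le M_s$ and $\Delta_N(V)=\sqrt{M_s}/2$. Thus $\kappa$ cannot be dropped from (a), and the power of $\rho$ in (b) cannot be lowered.

## 3. The covariance matrix of the normalized within-stratum imbalances for marginal procedures

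Under equal prevalence, call a procedure *symmetric* if relabeling the levels of any factor does not change the distribution of the sequence $(Z_t,T_t)$. For a set $J$ of factors, let $V_J$ be the span of the products $\prod_{k\in J}f_k(z_k)$ in which each $f_k$ has mean zero. Its dimension is $m_J=\prod_{k\in J}(n_k-1)$. By [4, Theorem 2 and Lemma 2], the matrix $C_N$ of a symmetric procedure acts on $V_J$ as a scalar, which we denote by $\lambda_J$. (Our $J$ is the complement of the index used there.) The spaces with $\#J\ge2$ make up the range of $I-\Pi$.

Put
$$K=96+48L\log_2\frac{5M_s}{w_{\min}},\qquad \varepsilon(r)=\frac3r+20\sqrt{\frac{2L\log_2(r+1)}{r}} .$$

**Theorem 2.** *The following statements hold for every marginal procedure.*

*(a) For any prevalence and any $N$,*
$$\frac1{M_s}\sum_z\mathrm{Var}\,d_N(z)\ge1-\frac K{M_s}.$$

*(b) Suppose that $Cov$ exists, with eigenvalues $\Lambda_i$, and that the marginal imbalances have variance $o(N)$. Then, for any prevalence,*
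$$\|Cov-(I-\Pi)\|_1\le K+2\sum_i(\Lambda_i-1)_+ ,$$
*where $\|\cdot\|_1$ is the sum of the absolute eigenvalues.*

*(c) If the strata are equally prevalent and the procedure is symmetric, then for any $N$ the $r$-th smallest eigenvalue of $C_N$ is at least $1-\varepsilon(r)$. Moreover, $\lambda_J\ge1-2^{\#J}K/m_J$.*

Part (b) connects the two empirical findings of [4]. If the maximum eigenvalue is at most 1, as condition 4 requires, the last sum vanishes. Then at most $K/\delta$ of the $M_s$ eigenvalues of $Cov-(I-\Pi)$ exceed $\delta$ in absolute value. When $K$ is small compared with $M_s$, a marginal procedure that balances the margins can therefore depart broadly from $I-\Pi$ only by inflating variances.

The order of $K$ is best possible up to the logarithm, since the matrix $I-\Pi$ attained in [8] already removes $L-M+1\ge L/2$ from the trace.

**Corollary 1.** *Let all factors have $n\ge3$ levels and all strata be equally prevalent. Let a marginal procedure be symmetric, and likewise invariant under permutations of the factors. Then for every $N$ the matrix*
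$$C_N-(1-\varepsilon_L)(I-\Pi),\qquad \varepsilon_L=\varepsilon(L^2/20)=O\big(\sqrt{\log L/L}\big),$$
*is non-negative definite. For $n=2$, the bound $\lambda_J\ge1-\varepsilon_L$ holds when $2\le\#J\le M-2$.*

Thus $I-\Pi$ is an asymptotic efficiency bound for this class of procedures, whether $L$ grows through the number of factors or the number of levels. Some exception is needed for binary factors. If $\chi=\pm1$ is their highest-order contrast, the rule $T_t=\pm(-1)^t\chi(Z_t)$, with one random initial sign, balances $\chi$ with no record at all.

For minimization itself, the logarithm of the number of strata can be removed.

**Lemma 1.** *For the procedure (4) with $1/2<p\le1$, Theorem 2 holds with $K$ replaced by*
$$K_{PS}=96+24L\log_2\Big\{e\Big(1+\frac{2M}{\theta M_sw_{\min}}\Big)\Big\}.$$

For example, take ten three-level factors, equal prevalence and $p=0.9$. Every normalized within-stratum imbalance then has variance at least 0.92, at every sample size.

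The next theorem gives upper bounds in the setting of formula (1).

**Theorem 3.** *Consider the Pocock and Simon procedure with equally prevalent strata and $1/2<p\le1$. For every $N$ and every $J$ with $\#J\ge2$, we have $\lambda_J\le4$ under both the squared and the absolute imbalance measure. Under the squared measure, in addition,*
$$\lambda_J\le\Big(1+\sqrt{8M/\max_{k\in J}n_k}\Big)^2 .$$

Let $M$ and $p<1$ be fixed, use the squared measure, and let all factors have $n$ levels. Lemma 1 and Theorem 3 give
$$1-O(n^{-1})\le\lambda_J\le1+O(n^{-1/2})\qquad(\#J\ge2).$$
Hence $Cov-(I-\Pi)\to0$ in operator norm as $n\to\infty$. In this limit minimization attains the efficiency bound and has the covariance structure proposed in [4], for every bias.

## 4. Consequences for the log-rank and score tests

We use the survival model of Ye and Shao [3], with the censoring assumptions 1–3 and the regularity conditions stated in [4]. Under the null hypothesis, the numerator of the robust score statistic is asymptotically normal with mean zero and variance
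$$\psi+G'Cov\,G,\tag{6}$$
and its usual variance estimator converges to $\psi+\phi$, where $\phi=G'G$. Here $\psi$ is the within-stratum variance of the score residual, and $G_z$ is $\sqrt{w_z}$ times its mean in stratum $z$. Neither depends on the allocation procedure. The log-rank test is the case of a working model without covariates.

This is [4, Theorem 1 and Corollary 1]. For minimization with no restriction on the eigenvalues, see [5, equation (9)]. We consider procedures to which (6) applies, and write $\phi_{int}=|(I-\Pi)G|^2$ for the part of $\phi$ due to interactions.

**Corollary 2.**

*(a) Under the conditions of Corollary 1 with $n\ge3$, the variance (6) is at least $(1-\varepsilon_L)(\psi+\phi_{int})$ for every outcome distribution. In particular, if $\Pi G=0$, the asymptotic variance of the test statistic is at least $1-\varepsilon_L$.*

*(b) Under the conditions of Theorem 2(b), with any prevalence, the average of $G'Cov\,G$ over a uniformly distributed direction of $(I-\Pi)G$ is at least $(1-K/M_s)\phi_{int}$.*

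*(c) For the procedure (4) with equal prevalence, any numbers of factors and levels, and any $1/2<p<1$, we have $G'Cov\,G\le4\phi_{int}$. The tests are therefore valid or conservative whenever $\phi_{int}\le\phi/4$.*

Part (a) follows from Corollary 1. Parts (b) and (c) follow from Theorem 2(a) and Theorem 3, respectively, because $Cov\,\Pi=0$.

The matrix $I-\Pi$ gives the variance $\psi+\phi_{int}$. By (a), no symmetric choice of imbalance measure or allocation probabilities improves on it by more than a vanishing fraction. Once the main effects have been removed from the residuals, such a procedure also leaves the test with essentially no margin of conservativeness.

## Discussion

The simulations in [4] suggested that the covariance matrix under minimization hardly depends on how the procedure is tuned. We have shown that the absence of any substantial gain from tuning is a property of marginal totals: they hold too little information to balance many more contrasts than there are levels. In a large design, variation due to many interactions has to be handled in the analysis, or by a procedure that keeps more information. By (5), reducing the average within-stratum variance by a fixed fraction requires memory of the same order as stratified alternation.

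The results have limitations. The constants are not optimized, and the lower bounds are numerically informative only for large designs. We have not proved that formula (1) is exact for a fixed design with more than two factors. Nor have we proved condition 4 for minimization, which the simulations in [4, 5] indicate can fail. Our upper bounds require equal prevalence. It would be of interest to find the best constant in (5), and to decide whether the logarithm in $K$ is needed.

## Appendix 1. Proof of Theorem 1

**Reduction to a deterministic procedure.** A variance is at least the mean of the conditional variance given $U$. The quantity (2) is the mean of its values for fixed $U$, and both bounds are concave in it. It is therefore enough to treat a fixed value of $U$.

Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$, trivial for $t\le0$, and let $E_t$ denote conditional expectation given $\mathcal F_t$. Let $T_t(z)$ be the assignment that subject $t$ would receive in stratum $z$. It is a function of $S_{t-1}$. Write $h=h(\tau)$. For $1\le m<N$, let $H_m$ be the entropy of $S_m$ given $\mathcal F_{m-\tau}$ in natural units, so that
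$$\sum_mH_m=Nh\ln2 .$$
For $m=0$ and $m\ge N$, take $S_m$ constant and $H_m=0$.

**A variance identity.** Put $X_t=T_tF(Z_t)$ and
$$g_t=E_{t-1}X_t=\sum_zw_zT_t(z)F(z).$$
Then $g_t$ is a function of $S_{t-1}$. By orthonormality and the definition of $\kappa$,
$$|g_t|\le1,\qquad|\langle g_t,F(z)\rangle|\le\kappa .\tag{A1}$$

Define the imbalance that the procedure is expected to cancel, and its innovation, by
$$u_t=-E_t\sum_{s=t+1}^NX_s,\qquad \eta_t=u_t-u_{t-1}-g_t .$$
Future subjects are independent of the past, so $u_t$ is a function of $S_t$. Also $u_N=0$ and $E_{t-1}\eta_t=0$. Set $u_t=g_t=\eta_t=0$ for $t>N$.

Summing the definition of $\eta_t$ gives
$$\sum_tX_t-E\sum_tX_t=\sum_t(X_t-g_t-\eta_t).$$
The terms on the right are martingale differences, and $E|X_t-g_t|^2\ge r-1$. Hence
$$N\Delta_N(V)\le N+2A-B,\qquad A=\sum_tE\langle X_t,\eta_t\rangle,\quad B=\sum_tE|\eta_t|^2 .\tag{A2}$$

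We need two lemmas. The first is a martingale form of the standard entropy bound on selection bias (see Russo and Zou [15]). It plays the role of the union bound over strategies in [11]. The second is Kingman's argument for the mean waiting time in a queue [16].

**Lemma A1.** *Let $S$ take finitely many values. For each value $s$ and each $a<t\le m$, let $x_t^s$ be $\mathcal F_t$-measurable, and put $c_t^s=\ln E_{t-1}\exp(x_t^s)$. Then $E\sum_t(x_t^S-c_t^S)$ is at most the entropy of $S$ given $\mathcal F_a$, in natural units.*

*Proof.* Let $\Lambda^s=\exp\sum_t(x_t^s-c_t^s)$ and $q(s)=P(S=s\mid\mathcal F_a)$. Since $E_a\Lambda^s=1$,
$$E\{q(S)\Lambda^S\}\le E\sum_sq(s)\Lambda^s=1 .$$
Jensen's inequality gives $E\ln\Lambda^S\le-E\ln q(S)$. ∎

**Lemma A2.** *Let $y_1,y_2,\dots$ be square integrable martingale differences and let $b>0$. The expected number of pairs $t\le m$ with*
$$|y_t+\dots+y_m|>2b(m-t+1)+b$$
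*is at most $b^{-2}\sum_sEy_s^2$.*

*Proof.* For each choice of sign, define
$$Q_0^\pm=0,\qquad Q_m^\pm=(Q_{m-1}^\pm\pm y_m-b)_+,\qquad P_m^\pm=(Q_m^\pm-b)_+ .$$
Then $Q_m^\pm\ge\pm(y_t+\dots+y_m)-b(m-t+1)$. If $(t,m)$ is one of the pairs being counted, one of $P_m^\pm$ exceeds $b(m-t+1)$. For a given $m$ there are thus at most $(P_m^++P_m^-)/b$ such pairs.

For either sign,
$$P_m^2+2bP_m\le Q_m^2\le(P_{m-1}\pm y_m)^2 .$$
Taking expectations and summing over $m$ gives $2b\sum_mEP_m\le\sum_mEy_m^2$, which proves the lemma. ∎

### Proof of part (a)

For $1\le t\le N$ and $t\le m<t+\tau$, write $k=m-t+1$ and put
$$Y_{t,m}(z)=T_t(z)\langle u_m-u_{t-1},F(z)\rangle,\qquad W_{t,m}(z)=T_t(z)\sum_{s=t}^m\langle\eta_s,F(z)\rangle .$$
By (A1), $|Y_{t,m}(z)-W_{t,m}(z)|\le\kappa k$. Define the events
$$\mathcal E_{t,m}(z)=\{Y_{t,m}(z)>23\kappa k+11\kappa\}.$$
Let $R_t$ be the number of $m$ for which $\mathcal E_{t,m}(Z_t)$ occurs, and let $R=\sum_tER_t$.

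*Step 1: an upper bound on $R$.* On $\mathcal E_{t,m}(z)$ we have $W_{t,m}(z)>22\kappa k+11\kappa$. For each fixed $z$, apply Lemma A2 with $y_s=\langle\eta_s,F(z)\rangle$ and $b=11\kappa$. Since $\sum_zw_z\langle\eta_s,F(z)\rangle^2=|\eta_s|^2$, this gives
$$\sum_{t,m}\sum_zw_zP\{\mathcal E_{t,m}(z)\}\le\frac B{121\kappa^2}.$$

Now fix $m$. Apply Lemma A1 to $S=S_m$ over the indices $\max(m-\tau,0)<t\le\min(m,N)$. Take $x_t^s$ to be $\ln4$ times the indicator of $\mathcal E_{t,m}(Z_t)$, with $u_m$ replaced by its value at $S_m=s$. Both $T_t(\cdot)$ and $u_{t-1}$ are $\mathcal F_{t-1}$-measurable, so
$$c_t^S\le3\sum_zw_z1\{\mathcal E_{t,m}(z)\}.$$
Summing over $m$ and dividing by $\ln4$,
$$R\le\frac{Nh}2+\frac{3B}{121\kappa^2\ln4}.\tag{A3}$$

*Step 2: crowded windows.* Let $\chi_t=1$ if at most $2\tau w_{Z_t}$ of the subjects with indices in $(t-\tau,t]$ belong to stratum $Z_t$, and let $\chi_t=0$ otherwise. Given $Z_t=z$, that number is one plus a binomial variable whose mean and variance are at most $\tau w_z$. Since $\tau w_z\ge4r$, Chebyshev's inequality gives
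$$P(\chi_t=0\mid Z_t=z)\le\frac4{\tau w_z}\le\frac1r .$$
Thus $E(1-\chi_t)|X_t|^2\le1$, and
$$2\sum_tE(1-\chi_t)\langle X_t,\eta_t\rangle\le12N+\frac B{12}.\tag{A4}$$

Any $\tau$ consecutive indices contain at most $2\tau w_z$ subjects with $Z_t=z$ and $\chi_t=1$, as is seen by considering the last of them. Using this and the orthogonality of martingale differences,
$$\sum_tE\chi_tW_{t,t+\tau-1}(Z_t)^2=\sum_{s=1}^NE\sum_{s-\tau<t\le s}\chi_t\langle\eta_s,F(Z_t)\rangle^2\le2\tau B.\tag{A5}$$

*Step 3: optional stopping.* Let $\sigma$ be the first $m\in[t,t+\tau-1]$ at which $\mathcal E_{t,m}(Z_t)$ fails, or $t+\tau-1$ if it never fails. Put $k_t=\sigma-t+1$, so that $k_t\le1+R_t$.

If the event fails at $\sigma$, then $W_{t,\sigma}(Z_t)\le24\kappa k_t+11\kappa$. Otherwise $k_t=\tau$, and we use $W\le24\kappa\tau+W^2/(96\kappa\tau)$. In both cases
$$\chi_tW_{t,\sigma}(Z_t)\le24\kappa(1+R_t)+11\kappa+\frac{\chi_tW_{t,t+\tau-1}(Z_t)^2}{96\kappa\tau}.$$

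The process $\chi_tW_{t,m}(Z_t)$, $m\ge t$, is a martingale that starts at $\chi_t\langle X_t,\eta_t\rangle$, and $\sigma$ is a bounded stopping time. So the left side has mean $E\chi_t\langle X_t,\eta_t\rangle$. Summing over $t$ and using (A3)–(A5),
$$2A\le(12+70\kappa+24\kappa h)N+\Big(\frac1{12}+\frac1{24\kappa}+\frac{144}{121\kappa\ln4}\Big)B .$$
Since $\kappa\ge1$, the coefficient of $B$ is below 0.99. By (A2),
$$\Delta_N(V)\le13+70\kappa+24\kappa h\le24\kappa(h+4).\qquad∎$$

### Proof of part (b)

Put $\bar H=h\ln2$ and $\ell=\lfloor3\sqrt{\rho\bar H}\rfloor+1$. If $\ell>0.45\rho$, then
$$\Delta_N(V)\le r\le\rho\le3+7\sqrt{\rho\bar H},$$
and the claim holds. Assume from now on that $\ell\le0.45\rho$. In particular, $\ell\le\tau$.

Consider a block of indices $(a,c]$ of length at most $\ell$. For $t$ in the block, let $P_t$ be the orthogonal projection on the span of $\{F(Z_s):a<s<t\}$, and put $\tilde X_t=(I_r-P_t)X_t$. The vectors $\tilde X_t$ of the block are mutually orthogonal, and for every fixed vector $v$,
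$$|\tilde X_t|^2\le\rho,\qquad E_{t-1}\langle\tilde X_t,v\rangle^2\le|v|^2,\qquad E|P_tX_t|^2\le\ell-1.\tag{A6}$$
Let $\Gamma_m=\sum_{a<t\le m}(\tilde X_t-E_{t-1}\tilde X_t)$, and write $\|v\|=(E|v|^2)^{1/2}$.

*Step 1.* We claim that if $a\le m\le c$ and $v$ is a function of $(S_m,Z_1,\dots,Z_a)$, then
$$E\langle\Gamma_m,v\rangle\le3\sqrt{\rho H_m}\,\|v\|.\tag{A7}$$

We may assume $\|v\|>0$. Take any $H'>H_m$, and put $\lambda=\|v\|\sqrt{\ell/H'}$ and $y_t=\langle\tilde X_t,v\rangle/\lambda$. Let $\bar y_t$ be $y_t$ truncated to $[-1,1]$. For every real $y$,
$$e^{\bar y}\le1+\bar y+(e-2)\bar y^2\le1+y+y^2,$$
because $\bar y\le y+y^2/4$.

Since $a\ge m-\tau$, the entropy of $S_m$ given $\mathcal F_a$ is at most $H_m$. Apply Lemma A1 first to $\bar y_t$ and then to $1\{y_t>1\}$, each evaluated at the possible values of $S_m$. Let $\nu$ be the number of $t\in(a,m]$ with $y_t>1$. With (A6), the two applications give
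$$E\sum_t\Big\{\bar y_t-\frac{\langle E_{t-1}\tilde X_t,v\rangle}\lambda\Big\}\le H_m+\frac{\ell\|v\|^2}{\lambda^2}\le2H',$$
$$E\nu\le H_m+(e-1)\frac{\ell\|v\|^2}{\lambda^2}\le eH'.$$

By the orthogonality of the $\tilde X_t$,
$$\lambda\sum_t(y_t-\bar y_t)\le\Big\langle\sum_{t:\,y_t>1}\tilde X_t,\,v\Big\rangle\le|v|\sqrt{\rho\nu}.$$
Combining these bounds with the Cauchy–Schwarz inequality,
$$E\langle\Gamma_m,v\rangle\le(2\sqrt\ell+\sqrt{e\rho})\sqrt{H'}\,\|v\| .$$
As $2\sqrt{0.45}+\sqrt e<3$, letting $H'$ decrease to $H_m$ proves (A7).

*Step 2.* Let $B'=\sum_{a<t\le c}E|\eta_t|^2$. Over the block, $u_c-u_a=\sum_t\eta_t+\sum_tg_t$, so $\|u_c-u_a\|\le\sqrt{B'}+\ell$. The martingale property and (A7) give
$$\begin{aligned}\sum_{a<t\le c}E\langle\tilde X_t,\eta_t\rangle&=E\langle\Gamma_c,u_c-u_a\rangle-\sum_{a<t\le c}E\langle\Gamma_{t-1},g_t\rangle\\&\le3\sqrt{\rho H_c}\,(\sqrt{B'}+\ell)+3\sum_{a<t\le c}\sqrt{\rho H_{t-1}} .\end{aligned}$$
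We also have
$$2E\langle P_tX_t,\eta_t\rangle\le2(\ell-1)+\tfrac12E|\eta_t|^2,\qquad 6\sqrt{\rho H_cB'}\le18\rho H_c+\tfrac12B'.$$
The contribution of the block to $2A-B$ is therefore at most
$$2(\ell-1)(c-a)+18\rho H_c+6\ell\sqrt{\rho H_c}+6\sum_{a<t\le c}\sqrt{\rho H_{t-1}} .$$

Cut $(0,N]$ into blocks at the indices of one residue class modulo $\ell$. The last block ends at $N$, where $H_N=0$. Add the bounds over the blocks and average over the $\ell$ residue classes. By concavity of the square root,
$$\frac{2A-B}N\le2(\ell-1)+\frac{18\rho\bar H}\ell+12\sqrt{\rho\bar H}\le24\sqrt{\rho\bar H}.$$
Since $24\sqrt{\ln2}<20$, inequality (A2) completes the proof of Theorem 1. ∎

## Appendix 2. Proofs for Section 3

**Proof of Theorem 2.** For (a), apply Theorem 1(a) to the space of all functions, with $\tau=\lceil4M_s/w_{\min}\rceil$. By (3), $24\{h(\tau)+4\}\le K$.

For (b), the assumption on the margins gives $Cov\,\Pi=0$. Summing over the eigenvalues of $Cov$ on the range of $I-\Pi$,
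$$\|Cov-(I-\Pi)\|_1=\sum(1-\Lambda_i)+2\sum(\Lambda_i-1)_+ .$$
The first sum is at most $\mathrm{tr}(I-Cov)$, which is at most $K$ by (a).

For (c), let $\lambda$ be the $r$-th smallest eigenvalue of $C_N$. Let $V$ be the span of all eigenvectors with eigenvalue at most $\lambda$, and let $r'\ge r$ be its dimension. This space is invariant under relabelings of the levels, which act transitively on the strata. Hence $|F(z)|^2$ is constant and $\rho=r'$. Theorem 1(b) with $\tau=r'$, together with (3), gives
$$r'(1-\lambda)\le\Delta_N(V)\le r'\varepsilon(r').$$
The function $\varepsilon$ is decreasing, so $\lambda\ge1-\varepsilon(r)$.

For $V_J$ we have $\langle F(z),F(z')\rangle=\prod_{k\in J}(n_k1\{z_k=z'_k\}-1)$. Consequently
$$|F(z)|^2=m_J,\qquad\kappa=m_J\prod_{k\in J}\frac2{n_k}\le2^{\#J}.\tag{A8}$$
Theorem 1(a), with the same $\tau$ as in part (a), now gives $m_J(1-\lambda_J)\le2^{\#J}K$. ∎

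**Proof of Corollary 1.** If $\#J=k$, the eigenvalue $\lambda_J$ has multiplicity at least $\binom Mk(n-1)^k$. The sequence $\binom Mk2^{k-2}$ is log-concave. For $n\ge3$ and $2\le k\le M$, the multiplicity is therefore at least
$$(n-1)^2\min\Big\{\binom M2,2^{M-2}\Big\}\ge\frac{n^2}4\cdot\frac{M^2}5=\frac{L^2}{20}.$$
For $n=2$ and $2\le k\le M-2$, it is at least $\binom M2\ge L^2/16$. An eigenvalue of multiplicity $r$ is no smaller than the $r$-th smallest eigenvalue, so Theorem 2(c) applies. ∎

**Proof of Lemma 1.** Take the $L$ marginal imbalances as the record, and put $x_t(z)=\sum_kD_t(k;z_k)$. Allocation $t$ changes the sum of squared marginal imbalances by $2T_tx_{t-1}(Z_t)+M$. That sum starts at zero and is non-negative, so (4) gives
$$\frac1N\sum_{t=0}^{N-1}E\sum_zw_z|x_t(z)|\le\frac M{2\theta}.$$

Let $\bar x_t$ be the unweighted average of $|x_t(z)|$ over the strata, and let $D_t$ be the overall imbalance. Averaging $x_t(z)$ over the strata with $z_j=l$ gives $D_t(j;l)+\mu$, where $\mu=D_t\sum_{k\ne j}1/n_k$. Averaging over all strata gives $D_t\sum_k1/n_k$, so $|\mu|\le\bar x_t$. It follows that $n_j^{-1}\sum_l|D_t(j;l)|\le2\bar x_t$. Hence, for each $j$,
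$$\frac1{Nn_j}\sum_{t=0}^{N-1}\sum_lE|D_t(j;l)|\le q,\qquad q=\frac M{\theta M_sw_{\min}}.\tag{A9}$$

Compare the distribution of an integer variable $Y$ with the distribution proportional to $e^{-|y|/q}$. This shows that the entropy of $Y$, in natural units, is at most $E|Y|/q+\ln(1+2q)$. Entropy is subadditive and is reduced by conditioning, so for all $\tau$,
$$h(\tau)\le L\log_2\{e(1+2q)\}.$$
Use this bound in place of (3) wherever Theorem 1(a) was applied. ∎

**Proof of Theorem 3.** The proof is a reflection argument. Here $E_t$ denotes conditional expectation given the strata and assignments of the first $t$ subjects.

Fix $j\in J$. Put $y(z)=1\{z_j=1\}-1\{z_j=2\}$ and $Y_t=D_t(j;1)-D_t(j;2)$. Let $F$ be an orthonormal basis of $V_{J\setminus\{j\}}$, of dimension $r$. It depends only on the levels $x$ of the factors other than $j$. The coordinates of $yF$ lie in $V_J$ and have squared norm $2/n_j$. All imbalances have mean zero, by symmetry between the arms. Therefore
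$$E\Big|\sum_tT_ty(Z_t)F(Z_t)\Big|^2=\lambda_J\,\omega,\qquad\omega=\frac{2Nr}{n_j}.\tag{A10}$$

Write $(l,x)$ for the stratum with level $l$ of factor $j$ and levels $x$ of the others. Put
$$c_t(x)=\frac{E_{t-1}\{T_t\mid Z_t=(1,x)\}-E_{t-1}\{T_t\mid Z_t=(2,x)\}}{M_s},$$
$$\beta_t=\sum_xc_t(x)F(x),\qquad\gamma_t=\sum_x|c_t(x)| .$$
The sum in (A10) equals $\sum_t\beta_t$ plus a martingale whose second moment is at most $\omega$. Thus
$$\sqrt{\lambda_J}\le1+\Big(\omega^{-1}E\Big|\sum_t\beta_t\Big|^2\Big)^{1/2}.\tag{A11}$$

Under both imbalance measures, the expected assignment is a non-increasing function of $D_{t-1}(j;z_j)$. Hence $c_t(x)Y_{t-1}\le0$, and $c_t(x)=0$ when $Y_{t-1}=0$. This gives
$$E_{t-1}(Y_t-Y_{t-1})=-\gamma_t\,\mathrm{sign}\,Y_{t-1}.\tag{A12}$$

Let $\sigma$ be the first $s\in[t-1,N]$ with $Y_s=0$, or $N$ if there is none. The steps of $Y$ are $0$ or $\pm1$, so $Y$ keeps its sign until $\sigma$. By (A12) and optional stopping,
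$$E_{t-1}\sum_{s=t}^\sigma\gamma_s\le|Y_{t-1}| .$$

If $\sigma<N$, exchanging levels 1 and 2 of factor $j$ leaves the marginal imbalances at time $\sigma$ unchanged. Under equal prevalence, it therefore preserves the conditional distribution of their future path. It also reverses the sign of every $\beta_s$ with $s>\sigma$. Hence $E_{t-1}\sum_{s>\sigma}\beta_s=0$, and
$$E\Big|\sum_t\beta_t\Big|^2\le2\sum_tE\Big\langle\beta_t,\sum_{s\ge t}\beta_s\Big\rangle\le2\sum_tE\Big\{|Y_{t-1}|\max_x|\langle\beta_t,F(x)\rangle|\Big\}.\tag{A13}$$

By (A8), the maximum is at most $r\gamma_t$. By (A12),
$$0\le EY_N^2=\frac{2N}{n_j}-2\sum_tE\{\gamma_t|Y_{t-1}|\}.$$
So the right side of (A13) is at most $\omega$, and (A11) gives $\lambda_J\le4$.

Finally, $|c_t(x)|\le2\theta/M_s$, so by (A8) the maximum is also at most
$$\frac{2\theta r}{n_j}\prod_{k\in J\setminus\{j\}}\frac2{n_k}.$$
Under the squared measure, (A9) and the symmetry of the levels give $\sum_tE|Y_{t-1}|\le2NM/\theta$. The right side of (A13) is then at most
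$$4M\omega\prod_{k\in J\setminus\{j\}}\frac2{n_k}.$$
Choose $j$ to be a factor of $J$ with the fewest levels. The product is then at most $2/\max_{k\in J}n_k$, and (A11) completes the proof. ∎
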